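\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,mathtools,enumerate}
\usepackage[linktoc=page,colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The restricted capacity of feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The capacity of a neural architecture counts, in bits, the functions that it can compute.
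Baldi and Vershynin found its order of magnitude for layered threshold networks whose inputs
range over the whole Boolean cube. For inputs confined to a set $S\subset\{0,1\}^n$ of $2^s$
points, they showed that the network is at least as capable as one with about
$d=s/\log(2n/s)$ free input bits, and they asked whether the logarithm can be removed.
We show that it cannot. Whenever $\log^2 n\le s\le n$, we construct a set $S$ on which every
layer of $m$ threshold neurons, with arbitrary real weights, transmits only
$O(d\log(2+m/d))$ bits. Thus the Sauer--Shelah lemma remains sharp, up to a constant factor
in the dimension, when coordinates are replaced by arbitrary halfspaces.
For all $s$, $n$ and $m$, we determine the order of the number of bits that one layer is
guaranteed to transmit. For $m=s$ it can be as small as $\sqrt{s\log s}$.
From this we derive a formula for the smallest capacity of a deep network over all input sets
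of a given size, and an enrichment theorem for general sets.
A single neuron suffers no such loss: we prove that every $S$ has capacity at least
$(1-o(1))s^2$. This replaces the known constant $1/16$ by the optimal constant $1$, and
extends Zuev's theorem from the cube to all of its subsets.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Counting the functions that a neuron can compute is one of the oldest problems in the theory
of neural networks. For one linear threshold neuron on the Boolean cube $H^n=\{0,1\}^n$, the
answer is now known with great precision \cite{zuev,kks,xie}. Baldi and Vershynin \cite{bv}
carried the count over to layered, fully connected networks. They showed that, under mild
conditions on the layer sizes $n_1,\ldots,n_L$, the binary logarithm of the number of
computable functions, called the {\em capacity}, satisfies:
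\begin{equation}\label{eq: bv}
C(n_1,\ldots,n_L)\asymp\sum_{k=1}^{L-1}\min(n_1,\ldots,n_k)\,n_kn_{k+1}.
\end{equation}
Here $\asymp$ denotes equality up to absolute constant factors. The formula has a simple
reading: each weight is worth as many bits as can reach it from the input.

\subsection{Restricted capacity of neural networks}
Data rarely fill the cube. Suppose that the inputs lie in a set $S\subset H^{n_1}$ with
$|S|=2^s$, and count functions on $S$ only. This gives the {\em restricted capacity}
$C(S,n_1,\ldots,n_L)$. An input now carries $s$ bits, so one may expect the network to do at
least as well as it does on the cube $H^s$. The bound proved in \cite{bv} is weaker:
\begin{equation}\label{eq: bv restricted}
C(S,n_1,n_2,\ldots,n_L)\ge C(k,n_2,\ldots,n_L)
\quad\text{for some}\quad k\gtrsim\frac{s}{\log(2n_1/s)}.
\end{equation}
Its proof uses the Sauer--Shelah lemma to select $k$ input coordinates, and discards the
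others. Since neurons can do much more than copy coordinates, the logarithm looks like an
artifact of the proof. Baldi and Vershynin asked whether it can be removed
\cite[Section~14.3]{bv}. They also asked whether every set can be {\em enriched}, that is,
mapped by one layer of $m$ neurons to a set on which a single neuron has capacity of order $ms$.

\subsection{Main result of the paper: a hidden bottleneck}
We show that the logarithm is necessary. Put $d=s/\log(2n/s)$. For $\log^2n\le s\le n$, we
construct a set $S\subset H^n$ of $2^s$ points such that, for every $m$ and every map
$F:S\to H^m$ computed by a layer of threshold neurons:
\begin{equation}\label{eq: main intro}
\log|F(S)|\lesssim d\log\Big(2+\frac md\Big).
\end{equation}
For example, let $n=2^{\sqrt s}$. Then a layer of $s^{100}$ neurons transmits only
$O(\sqrt s\log s)$ of the $s$ input bits, however its weights are tuned to $S$. The network
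has a bottleneck that cannot be seen from the sizes of its layers, and every later weight
loses value accordingly. It follows that, throughout the range $\log^2n_1\le s\le n_1$, the
number $k$ in \eqref{eq: bv restricted} can be improved by at most a constant factor.

We also show that no set is worse than this one. This leads to an analogue of \eqref{eq: bv}
for the least favorable input set of a given size (Theorem~\ref{thm: restricted}). The
enrichment question has a positive answer for layers at least twice as wide as the input, and a
negative answer in general (Theorem~\ref{thm: enrichment}).

\subsection{Capacity of sets}
The capacity $C(S)$ of a single neuron on $S$ behaves differently. Baldi and Vershynin proved
that $C(S)\ge s^2/16$ for every $S\subset H^n$ with $|S|=2^s$. We prove that:
$$
C(S)\ge(1-o(1))\,s^2\quad\text{as }s\to\infty,
$$
uniformly in $n$ and $S$. The constant $1$ is attained by $H^s$. So the cube is asymptotically
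the worst input set for one neuron, although it is far from the worst for a deep network.

\medskip
Section~\ref{s: prelim} contains the definitions and the known results that we use.
The new results are stated in Section~\ref{s: overview}.

\section{Neural architectures on subsets of the cube}\label{s: prelim}

\subsection{Capacity and throughput}
We follow the notation of \cite{bv}. A {\em threshold function} on a finite set
$S\subset\R^n$ has the form $x\mapsto\one\{\ip ax+\alpha\ge0\}$ with $a\in\R^n$ and
$\alpha\in\R$. A {\em threshold map} $F:S\to H^m$ has $m$ threshold functions as its components,
and $T(S,n,m)$ is the set of all such maps. The architecture $A(n_1,\ldots,n_L)$ computes the
compositions $F_{L-1}\circ\cdots\circ F_1$, where $F_k$ is a threshold map with $n_k$ inputs
and $n_{k+1}$ outputs.

\begin{definition}[Capacity]
For $S\subset H^{n_1}$, the number $C(S,n_1,\ldots,n_L)$ is the binary logarithm of the number
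of distinct functions on $S$ computed by $A(n_1,\ldots,n_L)$. We omit $S$ when $S=H^{n_1}$,
and we write $C(S)=C(S,n_1,1)$.
\end{definition}

The following quantity measures how many bits about the input can pass through one layer.

\begin{definition}[Throughput]
The throughput of $m$ neurons on a set $S\subset H^n$ is:
$$
R(S,m)=\max_{F\in T(S,n,m)}\log|F(S)|.
$$
\end{definition}

Throughput is non-decreasing in $S$ and in $m$, and it is at most $\min(m,\log|S|)$.
Splitting a layer into two halves shows that:
\begin{equation}\label{eq: halves}
R(S,\lceil m/2\rceil)\ge R(S,m)/2.
\end{equation}

\begin{remark}[Affine dimension]\label{rem: dimension}
Suppose that the affine hull of $S\subset H^n$ has dimension $r$. Then some projection onto
$r$ coordinates is injective on this hull. Hence $|S|\le2^r$, and $S$ may be regarded as a
subset of $H^r$ with the same threshold functions. Also, $S$ contains $r+1$ affinely
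independent points, and on these points every binary function is a threshold function.
\end{remark}

\subsection{Known bounds on capacity}
The upper bound in the next lemma is classical, see \cite[Lemma~2.7]{bv}. The lower bound is
the starting point of Zuev's argument \cite{zuev}. It is the statement that the arrangement of
hyperplanes $(x,1)^\perp$, $x\in S$, has at least as many regions as intersection subspaces,
see \cite[Lemmas~2.1 and 2.2]{bvptf}.

\begin{lemma}[Capacity of sets]\label{lem: known}
For every non-empty finite $S\subset\R^n$, we have $C(S)\le1+n\log|S|$. Moreover, $2^{C(S)}$ is
at least the number of distinct affine subspaces spanned by subsets of $S$.
\end{lemma}

\begin{theorem}[Capacity formula {\cite[Theorem~3.1]{bv}}]\label{thm: bv}
Formula \eqref{eq: bv} holds whenever $L\ge2$ and $n_j>18\log(Ln_k)$ for all $1\le j<k\le L$.
\end{theorem}

Zuev \cite{zuev} proved that $C(H^n)=n^2-O(n^2/\log n)$, using Odlyzko's theorem on spans of
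random sign vectors \cite{odlyzko}. Kahn, Koml\'os and Szemer\'edi \cite{kks} found $C(H^n)$
within $O(n)$, and Xie \cite{xie} recently found it within $o(1)$. These arguments rely on the
independence of the coordinates of a random point of the cube. For general subsets, we know of
no earlier improvement of the bound $C(S)\ge\frac1{16}\log^2|S|$ or of
\eqref{eq: bv restricted}, which are Theorem~7.1 and Proposition~10.5 of \cite{bv}.

\subsection{Known bounds on encoders}
The closest earlier work on throughput concerns injective layers. Melkman, Guo, Ching, Liu and
Akutsu \cite{melkman} showed that $O(\sqrt n\log|S|)$ neurons suffice to map any
$S\subset H^n$ injectively. Rajput, Sreenivasan, Papailiopoulos and Karbasi \cite{rajput} proved
lower bounds on the number of hyperplanes needed to separate all pairs in a set of points on a
sphere. A single collision destroys injectivity but has almost no effect on capacity. To
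control capacity, we have to bound the size of the whole image.

\subsection{Classical tools}
A set $Y\subset H^m$ {\em shatters} $I\subset\{1,\ldots,m\}$ if its projection onto the
coordinates in $I$ is all of $H^I$. We use Pajor's form of the Sauer--Shelah lemma.

\begin{lemma}[Shattering \cite{pajor}]\label{lem: pajor}
Every $Y\subset H^m$ shatters at least $|Y|$ sets, counting the empty set. In particular, if
$|Y|\ge2^{m/4}$ then $Y$ shatters a set $I$ with $|I|\gtrsim m$.
\end{lemma}

The next lemma is a special case of \cite[Corollary~2.4]{rv}, where the result is credited to
Lata{\l}a, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann.

\begin{lemma}[Small balls]\label{lem: small ball}
Let $X\in\R^n$ have independent coordinates, each equal to $0$ with probability $1/8$ and
otherwise a uniform random sign. If $E\subset\R^n$ is an affine subspace of codimension $t$,
then the Euclidean distance satisfies $\P\{\operatorname{dist}(X,E)^2<t/8\}\le2e^{-ct}$, where
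$c>0$ is an absolute constant.
\end{lemma}

\begin{lemma}[Littlewood--Offord--Erd\H os \cite{erdos}]\label{lem: erdos}
If $a\in\R^k$ has no zero coordinates and $X$ is uniform on $H^k$, then $\ip aX$ takes any given
value with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le(1+k)^{-1/2}$.
\end{lemma}

\subsection{Asymptotic notation}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. The relation
$a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means that
$a\lesssim b\lesssim a$. For $1\le s\le n$, $m\ge1$ and $x>0$, we put:
$$
d=d(s,n)=\frac{s}{\log(2n/s)},\qquad g_m(x)=x\log\Big(2+\frac mx\Big).
$$
The function $g_m$ is increasing, $g_m(x)\ge x$, and $g_m(ax)\le a\,g_m(x)$ for $a\ge1$.

\section{Overview of new results}\label{s: overview}

\subsection{A throughput formula}
The central result is the following construction.

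\begin{theorem}[Sets with small throughput]\label{thm: thin}
For all integers $1\le s\le n$, there is a set $S\subset H^n$ with $|S|=2^s$ such that:
$$
R(S,m)\lesssim\log(2n)+d\log\Big(2+\frac md\Big)\quad\text{for all }m\ge1.
$$
\end{theorem}

If $n\ge2$ and $s\ge\log^2n$, then $d\ge\frac14\log(2n)$, and we obtain \eqref{eq: main intro}.
Placed in a subcube of suitable dimension, these sets are extremal for all values of the
parameters. Define:
$$
\sigma(s,n,m)=\min\bigg\{m,\ s,\ d\log\Big(2+\frac md\Big)
+\sqrt{s\log\Big(2+\frac m{\sqrt s}\Big)}\bigg\}.
$$

\begin{theorem}[Throughput formula]\label{thm: throughput}
For all integers $1\le s\le n$ and $m\ge1$, we have:
$$
\min_{S\subset H^n,\ |S|=2^s}R(S,m)\asymp\sigma(s,n,m).
$$
\end{theorem}

In particular, $s$ neurons can always transmit $c\sqrt{s\log s}$ bits about a set of $2^s$
Boolean points. In high dimensions, no more can be guaranteed.

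\subsection{The logarithmic factor cannot be removed}

\begin{corollary}[Sharpness of the Sauer--Shelah bound]\label{cor: sharp}
There is an absolute constant $C_0$ with the following property. For all integers $n\ge2$ and
$\log^2n\le s\le n$, there is a set $S\subset H^n$ with $|S|=2^s$ such that, for every integer $k$ with
$C_0d\le k\le n$:
\begin{enumerate}[\quad 1.]
\item no threshold map sends $S$ onto $H^k$;
\item $\displaystyle C(S,n,k,n^2,n^2)\lesssim\frac{\log(k/d)}{k/d}\;C(k,k,n^2,n^2)$.
\end{enumerate}
\end{corollary}

Thus \eqref{eq: bv restricted} fails by an unbounded factor as soon as $k/d\to\infty$, already
for networks with two hidden layers.

\subsection{A restricted capacity formula}
For a given architecture, we can find the order of the best lower bound in terms of $|S|$.

\begin{theorem}[Restricted capacity formula]\label{thm: restricted}
There is an absolute constant $C_1$ with the following property. Let $L\ge3$ and
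$1\le s\le n_1$ be integers. Assume that $\sigma(s,n_1,n_2)\ge C_1\log(Ln_k)$ for $2\le k\le L$, and
that $n_j>18\log(Ln_k)$ for $3\le j<k\le L$. Then:
$$
\min_{S\subset H^{n_1},\ |S|=2^s}C(S,n_1,\ldots,n_L)\asymp\min_{r\in\{s,\ldots,n_1\}}\Gamma(r),
$$
where:
$$
\Gamma(r)=srn_2+\sum_{k=2}^{L-1}\min\big(\sigma(s,r,n_2),n_2,\ldots,n_k\big)\,n_kn_{k+1}.
$$
\end{theorem}

As in Theorem~\ref{thm: bv}, the assumptions exclude layers that are exponentially large
compared with the number of bits reaching them. The parameter $r$ is the dimension of the
data. Raising it gives the first hidden layer more weights to use, but can lower the throughput.
The value $\Gamma(s)$ is the sum in \eqref{eq: bv} for the subcube $H^s$. If
$n_2\ge\sqrt{sn_1}$, then $\sigma(s,r,n_2)\asymp s$ for all $r$. For such architectures the
subcube is the worst set up to a constant factor, and the logarithmic loss disappears.

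\subsection{Capacity of sets}
The Enrichment Theorem of \cite{bv} concerns $S=H^s$ and widths $s\le m\le2^{s/2}$. For general
sets, the role of $s$ is played by the throughput.

\begin{theorem}[Enrichment of general sets]\label{thm: enrichment}
Let $S\subset H^n$ and $s=\log|S|$.
\begin{enumerate}[\quad 1.]
\item If $2n\le m\le2^{s/2}$, then some injective $F\in T(S,n,m)$ satisfies:
$$
C(F(S))\ge(m-n)(s-\log m)\ge ms/4.
$$
\item If $2\le m\le2^{R(S,m)/4}$, then $\max_{F\in T(S,n,m)}C(F(S))\asymp m\,R(S,m)$.
\end{enumerate}
\end{theorem}

The bound $C(F(S))\le1+mR(S,m)$ always holds, by Lemma~\ref{lem: known}. So
Theorem~\ref{thm: throughput} provides sets with $C(F(S))\lesssim m\sqrt{s\log s}$ for every
threshold map $F$ with $m=s$ outputs. These sets cannot be enriched at that width, even if $F$
is not required to be injective.

\begin{theorem}[Capacity of a set]\label{thm: zuev}
There is an absolute constant $C$ such that every $S\subset H^n$ with $s=\log|S|\ge2$ satisfies:
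$$
C(S)\ge s^2-\frac{Cs^2}{\log s}.
$$
\end{theorem}

Since $C(H^s)\le s^2+1$, the leading constant is optimal.

\subsection{New tools}
One layer can hash a set whose points are all at comparable distances from each other. So a set
with small throughput must spread its $s$ bits over many distance scales. We place about $d$
bits at each of about $\log(n/s)$ scales, using a {\em branching} family of random faces of the
cube. Random restrictions are a standard way to simplify threshold functions, see e.g.\
\cite{css}. Here, however, we must control $m$ arbitrarily correlated neurons that are chosen
after the faces are known. The key estimate is that $t$ hyperplanes cut a cluster at depth $h$
into $2^t$ pieces with a probability that decays exponentially in the product $th$.

Theorem~\ref{thm: zuev} follows Zuev's plan of counting the subspaces spanned by random points.
The new ingredient is an analogue of Odlyzko's theorem for arbitrary subsets of the cube. We
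obtain it by {\em tensorization} of a Littlewood--Offord inequality.

\subsection{Paper roadmap}
Section~\ref{s: branching} proves Theorem~\ref{thm: thin}, and Section~\ref{s: hashing} proves
Theorem~\ref{thm: throughput}. Section~\ref{s: enrichment} treats enrichment.
Section~\ref{s: networks} proves Corollary~\ref{cor: sharp} and Theorem~\ref{thm: restricted}.
Section~\ref{s: tensorization}, which can be read independently, proves
Theorem~\ref{thm: zuev}.

\section{Sets with small throughput: branching}\label{s: branching}

In this section we work with the cube $\{-1,1\}^n$, which is affinely equivalent to $H^n$.

\subsection{Construction of the set}
Fix integers $b,J\ge1$ and put $B=2^b$. Consider the complete $B$-ary tree of depth $J$. To
each node $v$ we assign a vector $z_v\in\{-1,0,1\}^n$, viewed as the center of a face of the
cube. The free coordinates of this face form the set $Z_v=\{i:(z_v)_i=0\}$.

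The root has center $0$. A child $v'$ of $v$ inherits the non-zero coordinates of $z_v$. Each
coordinate in $Z_v$ remains zero with probability $1/8$, and otherwise becomes a uniform random
sign. At each leaf, we replace the remaining zeros by uniform random signs and obtain a point
of the cube. All these choices are independent. Let $S_v$ be the set of points produced by the
leaves of the subtree at $v$, and let $S_*$ be the set at the root.

We write $\E_v$ and $\P_v$ for conditioning on the centers of $v$ and its ancestors. Given all
centers of depth at most $j$, the subtrees at depth $j$ are independent, and the law of the
subtree at $v$ depends only on $z_v$.

\subsection{The width of a cluster}
The cluster $S_v$ may have far more than $B$ points. We first show that, in any fixed
direction, it is essentially no wider than a sample of $B$ points. Define:
$$
\phi(a)=\min(|a|,2a^2),\qquad\Phi_v(w)=\sum_{i\in Z_v}\phi(w_i),\quad w\in\R^n.
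$$

\begin{lemma}[Width of a cluster]\label{lem: width}
Let $w\in\R^n$. If $v'$ is a child of $v$, then:
\begin{equation}\label{eq: one step}
\E_v\exp\big(\ip{2w}{z_{v'}-z_v}+\Phi_{v'}(2w)\big)\le e^{2\Phi_v(w)}.
\end{equation}
Moreover, every node $v$ satisfies:
\begin{equation}\label{eq: width}
\E_v\max_{x\in S_v}e^{\ip w{x-z_v}}\le Be^{\Phi_v(w)}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides of \eqref{eq: one step} factor over $i\in Z_v$. With $a=2|w_i|$, we must check that:
$$
\tfrac78\cosh a+\tfrac18e^{\phi(a)}\le e^{\min(a,a^2)}.
$$
For $a\ge1$, the left side is at most $e^a$. For $a\le1$, we have $\cosh a\le1+0.55a^2$ and
$e^{\phi(a)}\le1+(e-1)\phi(a)\le1+3.5a^2$. So the left side is at most $1+a^2\le e^{a^2}$.

We prove \eqref{eq: width}, for all $w$ at once, by induction from the leaves. At a leaf, the
left side is $\prod_{i\in Z_v}\cosh w_i\le e^{\Phi_v(w)}$. At any other node, apply the
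Cauchy--Schwarz inequality, bound the maximum over the children $v'$ by a sum, and use the
induction hypothesis for $2w$:
$$
\Big(\E_v\max_{x\in S_v}e^{\ip w{x-z_v}}\Big)^2
\le\sum_{v'}\E_v\max_{x\in S_{v'}}e^{\ip{2w}{x-z_v}}
\le B\sum_{v'}\E_v\,e^{\ip{2w}{z_{v'}-z_v}+\Phi_{v'}(2w)}.
$$
By \eqref{eq: one step}, this is at most $B^2e^{2\Phi_v(w)}$.
\end{proof}

\subsection{Deep clusters are rarely shattered}

\begin{lemma}[Shattering a cluster]\label{lem: crossing}
There is an absolute constant $\kappa>0$ with the following property. Fix $t\ge1$ and an affine
map $\Psi:\R^n\to\R^t$. Let $u$ be a descendant of $v$ that lies $h$ levels below it, and let
$\EE$ be the event that $\Psi(S_u)$ meets all $2^t$ open orthants. Then:
$$
\P_v(\EE)\le B\,(2e^{-\kappa t})^h.
$$
\end{lemma}

\begin{proof}
Put $\theta=2e^{-\kappa t}$. We fix $u$ and prove by induction on $h$ that, for all $w\in\R^n$:
\begin{equation}\label{eq: induction}
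\E_v\Big[\one_\EE\max_{x\in S_u}e^{\ip w{x-z_v}}\Big]\le B\theta^he^{\Phi_v(w)}.
\end{equation}
The lemma is the case $w=0$. For $h=0$, the bound follows from \eqref{eq: width}. Let $h\ge1$,
and let $v'$ be the child of $v$ on the path to $u$.

\subsubsection*{Step 1. The geometry of shattering}
Every non-zero linear functional on $\R^t$ is positive on some open orthant. Therefore, on
$\EE$, the origin is an interior point of the convex hull of $\Psi(S_u)$. The set $S_u$ lies in
the affine space $W=z_v+\R^{Z_v}$. So we may assume that $\Psi(W)=\R^t$, since otherwise $\EE$
is impossible. Then:
$$
E=\{x\in W:\Psi(x)=0\}
$$
has codimension $t$ in $W$, and on $\EE$ it meets the convex hull of $S_u$.

Let $y$ be the vector from $z_{v'}$ to the nearest point of $E$. It is determined by $z_v$ and
$z_{v'}$. Every $x\in E$ satisfies $\ip y{x-z_{v'}}=\|y\|_2^2$. Hence, on $\EE$:
$$
\max_{x\in S_u}\ip y{x-z_{v'}}\ge\|y\|_2^2.
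$$

\subsubsection*{Step 2. A gain in probability}
Apply the induction hypothesis at $v'$ with the vector $y/4$. Since
$\Phi_{v'}(y/4)\le\|y\|_2^2/8$, we get:
$$
\P_{v'}(\EE)\le B\theta^{h-1}e^{-\|y\|_2^2/8}.
$$
Lemma~\ref{lem: small ball}, applied in $W$, gives
$\E_ve^{-\|y\|_2^2/8}\le2e^{-ct}+e^{-t/64}$. This is at most $\theta^2$ if
$\kappa=\min(c/2,1/128)$. Thus:
\begin{equation}\label{eq: gain}
\P_v(\EE)\le B\theta^{h+1}.
\end{equation}

\subsubsection*{Step 3. Closing the induction}
The induction hypothesis at $v'$ with the vector $2w$, followed by \eqref{eq: one step}, gives:
$$
\E_v\Big[\one_\EE\max_{x\in S_u}e^{\ip{2w}{x-z_v}}\Big]\le B\theta^{h-1}e^{2\Phi_v(w)}.
$$
By the Cauchy--Schwarz inequality, the left side of \eqref{eq: induction} is at most the
geometric mean of this bound and the bound in \eqref{eq: gain}. That mean is
$B\theta^he^{\Phi_v(w)}$.
\end{proof}

For each $m\ge1$, define:
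$$
h_m=\big\lceil\kappa^{-1}\ln(2+m/b)\big\rceil,\qquad M_m=B^{5h_m}.
$$
Note that $\log M_m\lesssim g_m(b)$.

\begin{corollary}[A fixed layer]\label{cor: fixed}
For every fixed threshold map $F:\{-1,1\}^n\to H^m$ and every node $v$, we have
$\E_v|F(S_v)|\le M_m$.
\end{corollary}

\begin{proof}
Write $h=h_m$. If there are fewer than $h$ levels below $v$, then $|S_v|\le B^h$ and we are done.
Otherwise, let $u$ be one of the $B^h$ descendants $h$ levels below $v$. Represent the components
of $F$ by affine functions that do not vanish on the cube. If $F(S_u)$ shatters $I\ne\emptyset$,
then the event of Lemma~\ref{lem: crossing} occurs for the functions indexed by $I$. So
Lemma~\ref{lem: pajor} gives:
$$
\E_v|F(S_u)|\le\sum_{I\subset\{1,\ldots,m\}}B(2e^{-\kappa|I|})^h
=B2^h(1+e^{-\kappa h})^m\le B2^he^b\le B^{4h},
$$
where we used $me^{-\kappa h}\le b$. Now sum over $u$.
\end{proof}

\subsection{Layers chosen after the set}
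There are too many threshold maps for a direct union bound. The tree provides the independence
needed to overcome this.

\begin{lemma}[All layers at once]\label{lem: uniform}
Let $n\ge2$. With probability at least $3/4$, for all $m\ge1$ and all threshold maps
$F:\{-1,1\}^n\to H^m$, we have:
$$
|F(S_*)|\lesssim2^Jn^2m\,B^3M_m.
$$
\end{lemma}

\begin{proof}
Fix $m$ and $F$, and put $q=(4eB)^{-2}$ and $N=2n^2m$. Call a node $v$ {\em rich} if
$|F(S_v)|>M_m/q$. Ancestors of rich nodes are rich, and leaves are not rich. By
Corollary~\ref{cor: fixed}, Markov's inequality and conditional independence, any $k$ given nodes
of the same depth are all rich with probability at most $q^k$.

Let $r_j$ be the number of rich nodes of depth $j$. Call $F$ {\em exceptional} if, for some $j$:
$$
r_j\ge\max(N,\ r_0+\cdots+r_{j-1}).
$$
In that case, the rich nodes of depth at most $j$ form a subtree that contains the root. It has
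$\tau\ge N$ nodes, and at least $\tau/2$ of them lie in its deepest level. A subtree with $\tau$
nodes that contains the root is determined by listing, in breadth-first order, which children of
each node are present. So there are at most $\binom{B\tau}{\tau-1}\le(eB)^\tau$ such subtrees, and:
$$
\P\{F\text{ is exceptional}\}\le\sum_{\tau\ge N}(eB)^\tau q^{\tau/2}
=\sum_{\tau\ge N}4^{-\tau}\le2\cdot4^{-N}.
$$
By Lemma~\ref{lem: known}, there are at most $2^N$ threshold maps with $m$ outputs. Hence, with
probability at least $1-\sum_{m\ge1}2\cdot4^{-n^2m}\ge3/4$, no map is exceptional.

If $F$ is not exceptional, the sums $\tau_j=r_0+\cdots+r_j$ satisfy $\tau_j\le2\tau_{j-1}+N$,
with $\tau_{-1}=0$. So there are at most $2^JN$ rich nodes. If the root is not rich, the claim is
immediate. Otherwise, $S_*$ is covered by the clusters of the non-rich children of rich nodes.
There are at most $2^JNB$ such clusters, and each has at most $M_m/q$ images.
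\end{proof}

\subsection{Proof of Theorem~\ref{thm: thin}}
If $n<8s$ then $s<4d$, and if $d<1$ then $s<\log(2n)$. In both cases, any set works, because
$R(S,m)\le s$. So assume that $n\ge8s$ and $d\ge1$, and choose:
$$
J=\lfloor\log_8(n/s)\rfloor,\qquad b=\lceil(s+3)/J\rceil.
$$
Then $J\asymp\log(2n/s)$, $b\lesssim d$ and $b\le4s$.

Let us check that $S_*$ is large. Consider two leaves whose last common ancestor has depth
$j<J$. Their points differ in each coordinate with probability $8^{-j}/2$, independently over
the coordinates. Since $n8^{-j}/2\ge s8^{J-j}/2\ge b(J-j)$, the two points coincide with
probability at most $e^{-b(J-j)}$. Two independent uniform leaves have their last common ancestor
at depth $j$ with probability at most $B^{-j}$. So their points coincide with probability at most:
$$
\sum_{j=0}^JB^{-j}e^{-b(J-j)}\le B^{-J}\sum_{i\ge0}(2/e)^i\le4B^{-J}.
$$
Given the whole construction, this collision probability is at least $1/|S_*|$. By Markov's
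inequality, $|S_*|\ge B^J/8\ge2^s$ with probability at least $1/2$.

Fix an outcome for which this bound and Lemma~\ref{lem: uniform} both hold, and let $S$ consist
of any $2^s$ points of $S_*$. For every $m$, we obtain:
$$
R(S,m)\lesssim J+\log(2n)+\log m+g_m(b)\lesssim\log(2n)+g_m(d),
$$
because $\log m\le g_m(1)\le g_m(b)\lesssim g_m(d)$. \qed

\section{Throughput of general sets: hashing}\label{s: hashing}

We prove the lower bound on throughput in a stronger form, which is needed for deep networks.

\begin{definition}[Simulation]
A set $S\subset H^n$ {\em simulates $H^k$ with $m$ neurons} if there are $F\in T(S,n,m)$ and a
linear map $G:\R^m\to\R^k$ such that $G(F(S))\supset H^k$.
\end{definition}

This property passes to supersets of $S$. Since $G$ can be absorbed into the weights of the next
layer, it implies that:
\begin{equation}\label{eq: simulation}
R(S,m)\ge k\quad\text{and}\quad C(S,n,m,n_3,\ldots,n_L)\ge C(k,n_3,\ldots,n_L).
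\end{equation}

\subsection{Selecting a scale}

\begin{lemma}[A separated subset]\label{lem: scale}
Let $S\subset H^n$ have $2^s\ge2$ points, and let $K\ge2$. There are $\rho>0$ and a subset
$U\subset S$, contained in a Hamming ball of radius $\rho$, whose pairwise distances exceed
$\rho/K$ and such that:
$$
\log|U|\gtrsim\min(s,d\log K).
$$
\end{lemma}

\begin{proof}
Put $\ell=\log(2n/s)\ge1$, so that $\log(16n/d)=3+\ell+\log\ell\le5\ell$. Let
$J=\lceil5\ell/\log K\rceil$, and let $N_j$ be the largest number of points of $S$ in a Hamming
ball of radius $n/K^j$. Then $N_0=2^s$. Since $n/K^J\le d/16$, we also have:
$$
N_J\le(16en/d)^{d/16}\le2^{7\ell d/16}\le2^{s/2}.
$$
So $N_j/N_{j+1}\ge2^{s/(2J)}$ for some $j<J$. Put $\rho=n/K^j$, and take a ball of radius $\rho$
with $N_j$ points of $S$. Among these points, let $U$ be a maximal subset with pairwise distances
greater than $\rho/K$. The balls of radius $\rho/K$ centered in $U$ cover all $N_j$ points. Hence
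$|U|\ge N_j/N_{j+1}\ge2^{s/(2J)}$.
\end{proof}

\subsection{Hashing one scale}
We hash $U$ by sparse random parities, an idea used for nearest neighbor search by Kushilevitz,
Ostrovsky and Rabani \cite{kor}. Sparsity makes these parities cheap to compute.

\begin{lemma}[Hashing]\label{lem: hashing}
For every $m\ge1$, every set $S\subset H^n$ with $2^s\ge2$ points simulates $H^k$ with $m$
neurons, for some $k\gtrsim\min(m,s,g_m(d))$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem: scale} with $K=\lceil\sqrt{2+m/d}\,\rceil$. After flipping some coordinates,
we may assume that the ball is centered at the origin. Select each coordinate independently with
probability $p=\min(1/2,K/\rho)$, and let $\xi(x)$ be the sum of the selected coordinates of $x$.
Define:
$$
\beta(x)=\sum_{j=1}^{16K}(-1)^{j-1}\one\{\xi(x)\ge j\}\in\{0,1\}.
$$
This is a linear combination of $16K$ threshold functions. It equals the parity of $\xi(x)$
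whenever $\xi(x)\le16K$.

For $x\in U$ we have $\E\xi(x)\le K$, so $\P\{\xi(x)>16K\}\le1/16$. If $x,x'\in U$ are at distance
$D>\rho/K$, then $\xi(x)$ and $\xi(x')$ have the same parity with probability
$(1+(1-2p)^D)/2\le(1+e^{-2})/2$. Therefore:
$$
\P\{\beta(x)=\beta(x')\}\le\frac{1+e^{-2}}2+\frac18<2^{-1/2}.
$$

Let $t=\lfloor\min(\log|U|,\,m/(16K))\rfloor$. We have $d\log K\ge g_m(d)/2$ and
$m/K\gtrsim\min(m,\sqrt{md})\gtrsim\min(m,g_m(d))$. So $t+1\gtrsim\min(m,s,g_m(d))$. If $t<4$,
it suffices to take $k=1$ and use a coordinate that is not constant on $S$.

If $t\ge4$, take $t$ independent copies of $\beta$, which use at most $m$ neurons. Two independent
uniform points of $U$ receive the same $t$ bits with probability at most
$|U|^{-1}+2^{-t/2}\le2^{-t/4}$. Hence, for some choice of the copies, the image of $U$ in $H^t$
has at least $2^{t/4}$ points. By Lemma~\ref{lem: pajor}, it projects onto a cube of dimension
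$k\gtrsim t$.
\end{proof}

\begin{proposition}[Simulating a cube]\label{prop: simulation}
For every $m\ge1$, every set $S\subset H^n$ with $2^s\ge2$ points simulates $H^k$ with $m$
neurons, for some $k\gtrsim\sigma(s,n,m)$.
\end{proposition}

\begin{proof}
Let $r\in[s,n]$ be the affine dimension of $S$, and put $\ell=\log(2r/s)$. We use both parts of
Remark~\ref{rem: dimension}. Lemma~\ref{lem: hashing}, applied in $H^r$, gives
$k\gtrsim\min(m,s,g_m(s/\ell))$. Labeling $r+1$ affinely independent points gives
$k=\min(m,\lfloor\log(r+1)\rfloor)\gtrsim\min(m,\ell)$. So we can achieve:
$$
k\gtrsim\min\big(m,\ s,\ \ell+g_m(s/\ell)\big).
$$
Since $r\le n$, we have $g_m(s/\ell)\ge g_m(d)$. Put $\lambda=\log(2+m/\sqrt s)\ge1$. Either
$\ell\ge\sqrt{s\lambda}$, or:
$$
g_m(s/\ell)\ge g_m\big(\sqrt{s/\lambda}\big)\ge\sqrt{s/\lambda}\cdot\lambda=\sqrt{s\lambda}.
$$
In both cases, $\ell+g_m(s/\ell)\gtrsim g_m(d)+\sqrt{s\lambda}$.
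\end{proof}

\subsection{Proof of Theorem~\ref{thm: throughput}}
The lower bound follows from Proposition~\ref{prop: simulation} and \eqref{eq: simulation}. For the
upper bound, keep $\lambda=\log(2+m/\sqrt s)$, and apply Theorem~\ref{thm: thin} in a subcube of
dimension:
$$
r=\min\big(n,\ s2^{\lceil\sqrt{s\lambda}\rceil-1}\big)\ge s.
$$
Then $\log(2r)\lesssim\sqrt{s\lambda}$ and $d(s,r)\le\max(d,\sqrt{s/\lambda})$. Moreover:
$$
g_m\big(\sqrt{s/\lambda}\big)\le\sqrt{s/\lambda}\,\big(\lambda+\tfrac12\log\lambda\big)
\le2\sqrt{s\lambda}.
$$
So $R(S,m)\lesssim g_m(d)+\sqrt{s\lambda}$. The bound $R(S,m)\le\min(m,s)$ always holds. \qed

\section{Enrichment of general sets: slabs}\label{s: enrichment}

We divide a layer into two parts. The first part transmits the input. The second cuts the input
set into parallel slabs, which lets each neuron of the next layer use a different bias on each
slab. Such telescoping biases are a classical device of threshold logic; see \cite{melkman} for
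their history and their use in encoders.

\begin{lemma}[Slabs]\label{lem: slabs}
Let $S\subset H^n$ and $m=m_0+m_1$ with $m_0,m_1\ge1$. Put $\rho=R(S,m_0)$, and assume that
$m_1\le2^\rho$. Then there is $F\in T(S,n,m)$ such that $|F(S)|\ge2^\rho$ and:
\begin{enumerate}[\quad 1.]
\item $C(F(S))\ge m_1(\rho-\log m_1)$;
\item $C(F(S),m,p,1)\ge m_1p\,\big(\rho-\log(2m_1p)\big)$ for every integer $1\le p\le2^\rho/m_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $F_0\in T(S,n,m_0)$ that is injective on a set $U\subset S$ of $2^\rho$ points. Order $U$ by
a linear functional that is injective on it. Divide $U$ into consecutive blocks
$U_1,\ldots,U_{m_1}$, each with at least $N=\lfloor2^\rho/m_1\rfloor$ points. Let $f_j$ be a
threshold function that agrees on $U$ with the indicator of $U_j\cup\cdots\cup U_{m_1}$. Put
$f_{m_1+1}=0$ and $F=(F_0,f_1,\ldots,f_{m_1})$.

Let $\psi(x)$ be the integer with binary digits $F_0(x)$, so that $\psi$ is injective on $U$. For
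any real numbers $\theta_1,\ldots,\theta_{m_1}$, the function:
$$
\one\Big\{\psi(x)\ge\sum_j\theta_j\big(f_j(x)-f_{j+1}(x)\big)\Big\}
$$
is a threshold function of $F(x)$. On $U_j$ it equals $\one\{\psi(x)\ge\theta_j\}$. This gives at
least $(N+1)^{m_1}\ge(2^\rho/m_1)^{m_1}$ functions, and proves the first claim.

For the second claim, choose $\theta_{1j}<\cdots<\theta_{pj}$ in $\psi(U_j)$ for each $j$, and
form the $p$ corresponding neurons. On $U$ their alternating sum takes values in $\{0,1\}$, so one
output neuron can compute it. Along $U_j$, in the order given by $\psi$, this sum starts from zero
and changes exactly at the $p$ chosen values. So different choices give different functions.
There are at least $\binom Np^{m_1}\ge(2^\rho/(2m_1p))^{m_1p}$ choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: enrichment}]
For the first part, apply Lemma~\ref{lem: slabs} with $m_0=n$. Then $\rho=s$, and $F$ is injective
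because $|F(S)|\ge2^s$. For the second part, take $m_0=\lceil m/2\rceil$. By \eqref{eq: halves},
we have $\rho-\log m_1\ge R(S,m)/4$, which gives the lower bound. The upper bound follows from
Lemma~\ref{lem: known}.
\end{proof}

\section{Restricted capacity of deep networks}\label{s: networks}

\subsection{Upper bounds}
The next lemma is the counting argument of \cite[Proposition~5.1]{bv}, with $\log|S|$ replaced by
the throughput.

\begin{lemma}[The hidden bottleneck]\label{lem: upper}
If $S\subset H^{n_1}$ has at least two points, then:
$$
C(S,n_1,\ldots,n_L)\le C(S)\,n_2+2\sum_{k=2}^{L-1}\min\big(R(S,n_2),n_2,\ldots,n_k\big)n_kn_{k+1}.
$$
\end{lemma}

\begin{proof}
Choose the threshold maps one after another. There are $2^{C(S)n_2}$ choices for the first. For
$k\ge2$, the image of $S$ in layer $k$ has at most $2^{\mu_k}$ points, where
$\mu_k=\min(R(S,n_2),n_2,\ldots,n_k)\ge1$. By Lemma~\ref{lem: known}, each neuron of layer $k+1$
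acts on this image in one of at most $2^{1+n_k\mu_k}\le2^{2n_k\mu_k}$ ways.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: sharp}]
Take $S$ from Theorem~\ref{thm: thin}. Since $d\ge\frac14\log(2n)$, we have
$R(S,k)\lesssim g_k(d)$. So $R(S,k)<k$ when $k\ge C_0d$ and $C_0$ is large, which proves the first
part. Lemmas~\ref{lem: known} and \ref{lem: upper} give:
$$
C(S,n,k,n^2,n^2)\lesssim snk+g_k(d)(kn^2+n^4)\lesssim d\log(k/d)\,n^4.
$$
If $C_0>144$, then $n^2\ge k>18\log(4n^2)$. So Theorem~\ref{thm: bv} gives
$C(k,k,n^2,n^2)\gtrsim kn^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: restricted}}
For each $r$, Theorem~\ref{thm: throughput} provides a set $S\subset H^r\subset H^{n_1}$ with
$2^s$ points and $R(S,n_2)\lesssim\sigma(s,r,n_2)$. Since $C(S)\le1+rs$, Lemma~\ref{lem: upper}
gives $C(S,n_1,\ldots,n_L)\lesssim\Gamma(r)$. This is the upper bound.

For the lower bound, fix any $S\subset H^{n_1}$ with $2^s$ points, and write
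$C_S=C(S,n_1,\ldots,n_L)$. A bit computed in any layer can be copied up to the output. Note also
that $\min(s,n_2)\ge C_1\log(Ln_k)\ge C_1$ for $k\ge2$. We take $C_1$ sufficiently large.

\subsubsection*{Step 1. The dimension of the data}
Put $s'=\lceil s/4\rceil$. Among the subsets of $S$ with $2^{s'}$ points, let $S'$ have the
smallest affine dimension, say $r'$. Then $r'\ge s'$. Put $r=\max(r',s)$, so that
$s\le r\le\min(n_1,4r')$.

Regard $S'$ as a subset of $H^r$. Since $d(s',r)\ge d(s,r)/12$ and $s/4\le s'\le s$, we have
$\sigma(s',r,n_2)\gtrsim\sigma(s,r,n_2)$. By Proposition~\ref{prop: simulation}, the set $S'$,
and hence $S$, simulates $H^{k_0}$ with $n_2$ neurons, where:
$$
k_0\gtrsim\sigma(s,r,n_2)\ge\sigma(s,n_1,n_2).
$$
In particular, $k_0>18\log(Ln_k)$ for all $k\ge2$.

\subsubsection*{Step 2. The terms with $k\ge3$}
By \eqref{eq: simulation} and Theorem~\ref{thm: bv}:
$$
C_S\ge C(k_0,n_3,\ldots,n_L)\gtrsim\sum_{k=3}^{L-1}\min(k_0,n_3,\ldots,n_k)\,n_kn_{k+1}.
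$$

\subsubsection*{Step 3. The term with $k=2$}
Apply Lemma~\ref{lem: slabs} with $m_0=\lceil n_2/2\rceil$, $m_1=\lfloor n_2/2\rfloor$ and $p=n_3$.
We have $\rho\ge k_0/2$ by \eqref{eq: halves}, and $\log(2m_1p)\le k_0/9$. If $L=3$, use
$C_S\ge C(F(S))n_3$ and the first part of the lemma. If $L\ge4$, use the second part. In both
cases, $C_S\gtrsim k_0n_2n_3$.

\subsubsection*{Step 4. The first term}
Let $n$ be the affine dimension of $S$. If $n>2^{s/16}$, then Remark~\ref{rem: dimension} gives:
$$
C_S\ge n>2^{s/16}\ge2s^22^{2s/C_1}\ge\Gamma(s),
$$
and the proof is finished. So assume that $n\le2^{s/16}$, and regard $S$ as a subset of $H^n$.

Starting from $H^n$, split every face that contains more than $2^s/(2n_2)$ points of $S$ into two
opposite facets, and repeat. At most $2n_2$ faces of each dimension are split, so at most $4nn_2$
faces remain at the end. Those with fewer than $2^s/(8nn_2)$ points cover at most half of $S$.
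Hence there are disjoint faces $Q_1,\ldots,Q_{n_2}$, each with at least
$2^s/(8nn_2)\ge2^{3s/4}$ points of $S$.

By the choice of $r'$, every affine subspace of dimension less than $r'$ contains fewer than
$2^{s'}$ points of $S$. So $S\cap Q_j$ contains at least $(2^{3s/4}-2^{s'})^{r'}$ affinely
independent ordered $r'$-tuples, and at most $2^{s'r'}$ of them span any one subspace.
Lemma~\ref{lem: known} gives:
$$
C(S\cap Q_j)\ge(s/2-2)r'\gtrsim sr.
$$

We combine these functions by multiplexing, as in \cite[Section~8]{bv}. A threshold function on
$S\cap Q_j$ remains a threshold function when extended by zero to $S$. Indeed, one can subtract a
large multiple of the Hamming distance to $Q_j$, which is an affine function on the cube. Choose
one such function for each $j$, and take their \textsc{or} in layer $3$. This shows that
$C_S\ge\sum_jC(S\cap Q_j)\gtrsim srn_2$. Together with Steps 2 and 3, we get
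$C_S\gtrsim\Gamma(r)$. \qed

\section{Capacity of general sets: tensorization}\label{s: tensorization}

Call a tuple $(x_1,\ldots,x_t)$ of vectors {\em fully dependent} if $\sum_ia_ix_i=0$ for some real
coefficients that are all non-zero. The following bound involves only the size of $S$.

\begin{theorem}[Long dependencies are rare]\label{thm: dependencies}
There is an absolute constant $t_0$ with the following property. Let $t\ge t_0$, let
$S\subset H^n$ be non-empty, and put $s=\log|S|$. Then $t$ independent uniform points of $S$ are
fully dependent with probability at most $2^t\,t^{-(s-t)/5}$.
\end{theorem}

We use induction on $n$ with a fractional power of $|S|$. This idea comes from the work of Kane
and Tao \cite{kt} on additive energies, see also \cite{dgim}. Those papers count the solutions of
one fixed equation. We need all coefficient vectors at once, so our induction also keeps track of
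a subspace.

Call a linear subspace $V\subset\R^t$ {\em admissible} if it is orthogonal to some vector without
zero coordinates. Subspaces of admissible spaces are admissible, and no admissible space contains
a coordinate vector $e_i$. A tuple is fully dependent exactly when the matrix with rows
$x_1,\ldots,x_t$ has an admissible column space. Put:
$$
\e=\frac{\log t}{5t},\qquad\Lambda=2t^{1/5}.
$$

\subsection{One coordinate}

\begin{lemma}[A weighted Littlewood--Offord inequality]\label{lem: column}
Let $t$ exceed a sufficiently large absolute constant. Let $V\subset\R^t$ be admissible, and let
$V^+$ be the set of $y\in H^t\setminus V$ for which $V+\R y$ is admissible. Then every product
probability measure $P$ on $H^t$ satisfies:
$$
\Sigma\coloneqq\sum_{y\in V\cap H^t}P(y)^{1-\e}+\frac1\Lambda\sum_{y\in V^+}P(y)^{1-\e}\le1.
$$
\end{lemma}

\begin{proof}
Put $Z=\sum_yP(y)^{1-\e}$ and $Q(y)=P(y)^{1-\e}/Z$. Then $Q$ is a product probability measure, and:
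\begin{equation}\label{eq: Sigma}
\Sigma\le Z\big(\Lambda^{-1}+(1-\Lambda^{-1})Q(V)\big).
\end{equation}
Let $y^0$ be a most likely point of $P$. Let $p_i$ and $q_i$ be the probabilities that
$y_i\ne y^0_i$ under $P$ and under $Q$. Then $p_i\le q_i\le1/2$. Put $\nu=\sum_iq_i$.

\subsubsection*{Step 1. The normalization}
Let $\operatorname{Ent}(Q)$ be the entropy of $Q$ in natural units. By Jensen's inequality:
$$
Z^{-1/(1-\e)}=\sum_yQ(y)\cdot Q(y)^{\e/(1-\e)}\ge\exp\Big(-\frac\e{1-\e}\operatorname{Ent}(Q)\Big).
$$
The $i$-th coordinate has entropy at most $\min(\ln2,\,q_i\ln(e/q_i))$. By concavity, we obtain:
\begin{equation}\label{eq: Z}
Z\le t^{1/5}\quad\text{and}\quad\ln Z\le\e\nu\ln(et/\nu),
\end{equation}
where the last expression is zero if $\nu=0$.

\subsubsection*{Step 2. Anti-concentration}
To sample from $Q$, start from $y^0$ and, independently for each $i$, replace the $i$-th coordinate
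by a uniform bit with probability $2q_i$. Let $N$ be the number of replaced coordinates. Then:
$$
\E\frac1{1+N}=\int_0^1\E x^N\,dx\le\int_0^1e^{-2\nu(1-x)}\,dx\le\frac1{1+\nu},
$$
where the last bound is equivalent to $\tanh\nu\le\nu$. Condition on the set of replaced
coordinates, and apply Lemma~\ref{lem: erdos} to a vector in $V^\perp$ without zero coordinates.
With Jensen's inequality, this gives:
\begin{equation}\label{eq: QV}
Q(V)\le(1+\nu)^{-1/2}\le1-\tfrac14\min(\nu,1).
\end{equation}

\subsubsection*{Step 3. Spread measures}
If $\nu\ge\sqrt t$, then \eqref{eq: Sigma}--\eqref{eq: QV} give
$\Sigma\le\frac12+t^{1/5-1/4}\le1$.

If $1/t\le\nu\le\sqrt t$, then the factor in parentheses in \eqref{eq: Sigma} is at most
$1-\frac18\min(\nu,1)$. For large $t$, we also have:
$$
\ln Z\le\e\sqrt t\,\ln(et^2)\min(\nu,1)\le\tfrac18\min(\nu,1).
$$
So $\Sigma\le1$ again.

\subsubsection*{Step 4. Almost deterministic measures}
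Let $\nu<1/t$. Then $Z\le2$ by \eqref{eq: Z}. If $y^0\notin V$, then $Q(V)\le\nu$, and so
$\Sigma\le2(\Lambda^{-1}+1/t)\le1$.

Suppose that $y^0\in V$. If $y$ differs from $y^0$ only in coordinate $i$, then $V+\R y$ contains
$e_i$. Such points $y$ therefore appear in neither of the sums defining $\Sigma$. Put
$\mu=\sum_ip_i\le1/t$ and $\alpha=\sum_ip_i^{1-\e}$. H\"older's inequality gives
$\alpha\le t^\e\mu^{1-\e}\le2\mu^{3/4}\le1$. Hence:
$$
\Sigma\le P(y^0)^{1-\e}+\sum_{|I|\ge2}\prod_{i\in I}p_i^{1-\e}
\le e^{-3\mu/4}+(e^\alpha-1-\alpha)\le1-\frac\mu2+4\mu^{3/2}.
$$
This is at most $1$ when $t\ge64$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: dependencies}}
Let $V\subset\R^t$ be admissible, and let $S_1,\ldots,S_t\subset H^n$ be non-empty. Consider the
$t\times n$ matrices whose $i$-th row lies in $S_i$ for each $i$, and whose columns together with
$V$ span an admissible space. We claim that their number is at most:
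\begin{equation}\label{eq: tensor}
\Lambda^{t-\dim V}\prod_{i=1}^t|S_i|^{1-\e}.
\end{equation}
For $n=0$ there is one matrix, and the claim holds. For $n\ge1$, let $S_i^a\subset H^{n-1}$ be
obtained by deleting the first coordinate from the points of $S_i$ in which it equals $a$. Then
$P(y)=\prod_i|S_i^{y_i}|/|S_i|$ is a product probability measure on $H^t$.

The first column $y$ of a counted matrix lies in $V$ or in $V^+$, and $P(y)>0$. By the induction
hypothesis for $V+\R y$ and the sets $S_i^{y_i}$, the number of counted matrices with first column
$y$ is at most:
$$
\Lambda^{t-\dim(V+\R y)}P(y)^{1-\e}\prod_{i=1}^t|S_i|^{1-\e}.
$$
Summing over $y$ and applying Lemma~\ref{lem: column} proves \eqref{eq: tensor}.

Now take $V=\{0\}$ and $S_i=S$, and divide by $|S|^t$. The probability in the theorem is at most
$\Lambda^t2^{-\e ts}=2^t\,t^{-(s-t)/5}$. \qed

\subsection{Proof of Theorem~\ref{thm: zuev}}
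By increasing $C$, we may assume that $s$ is large. Put:
$$
t_1=\max(t_0,2^{35}),\qquad k=\Big\lfloor s-\frac{25s}{\log s}\Big\rfloor-1.
$$
For $t_1\le t\le k+1$, the bound in Theorem~\ref{thm: dependencies} is at most $2^{-3s}$. Indeed,
if $t\le s/2$, its logarithm is at most $s/2-35s/10$. If $t>s/2$, its logarithm is at most
$s-5s(\log s-1)/\log s\le-3s$.

Choose $x_1,\ldots,x_k$ independently and uniformly in $S$. Consider the pairs $(x,I)$, where
$x\in S$, $I\subset\{1,\ldots,k\}$ and $|I|\ge t_1$, such that $x$ together with $(x_i)_{i\in I}$
is fully dependent. Their expected number is at most $2^s2^k2^{-3s}\le1/2$. So at least half of
the $2^{sk}$ tuples have no such pair. Call these tuples {\em good}.

Every point of $S$ in the affine hull of a good tuple is an affine combination of fewer than
$t_1$ of its members. By Remark~\ref{rem: dimension}, the hull therefore contains at most
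$k^{t_1}2^{t_1}$ points of $S$. So any one subspace is spanned by at most $(2k)^{t_1k}$ good
tuples. Lemma~\ref{lem: known} now gives:
$$
C(S)\ge sk-1-t_1k\log(2k)\ge s^2-\frac{Cs^2}{\log s}.
$$
\qed

\section{Open questions}

\subsection{Individual sets}
Theorem~\ref{thm: restricted} concerns the worst set of a given size. Lemma~\ref{lem: upper}
applies to each set separately. Under suitable conditions on the widths, is the sum in that lemma
also a lower bound for each $S$, up to a constant factor? This would follow if every $S$
simulated a cube of dimension $k\gtrsim R(S,m)$ with $m$ neurons.

\subsection{Explicit sets and polynomial neurons}
The sets of Theorem~\ref{thm: thin} are random, and it would be interesting to have explicit ones.
One may also ask whether a similar bottleneck exists for polynomial threshold functions of fixed
degree. The convexity argument in Lemma~\ref{lem: crossing} does not apply to them directly.

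\subsection{Exact extremality}
Is $C(S)\ge C(H^s)$ for every $S\subset H^n$ with $2^s$ points? Theorem~\ref{thm: zuev} shows
that this holds to leading order.

\section{Conclusion}

The size of a Boolean input set guarantees a single neuron, to leading order, the capacity that it
has on a cube of the same size. It gives no such guarantee to a deep network. The upper layers
receive only what the first hidden layer transmits, and for data clustered at many scales this can
be close to the square root of the number of input bits. The throughput formula gives the order of
this loss, and it shows that the logarithm in the bound of Baldi and Vershynin is a property of
threshold networks themselves.

\end{document}
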